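# On Helly's Theorem for Chords and Minkowski Sums: Lower Bounds and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k\ge2$ directions in $\mathbb R^d$, $d\ge2$. Brieden and Gritzmann showed that the property "the chords through some point in these directions have total length at least $\tau$" has Helly number at most $d+2k+1$. We prove that its Helly number is $d+2k$, while its fractional Helly number and the least $q$ admitting $(p,q)$-theorems both equal $d+2$, whatever the number of directions. In particular, we construct arbitrarily large families of polytopes in which the intersection of any $d+1$ members has the property and that of $d+2$ members never does. Further examples show that the companion theorems on containing Minkowski combinations and zonotopes admit no such bound independent of $k$.

## 1. Introduction

Let $\mathcal K^d$ be the family of *convex bodies*, that is, nonempty compact convex sets, in $\mathbb R^d$. The *fractional Helly theorem* of Katchalski and Liu [10] says:

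*If a fraction $\alpha>0$ of the $(d+1)$-element subfamilies of a finite family in $\mathcal K^d$ have a common point, then some point lies in a fraction $\beta(\alpha,d)>0$ of the members.*

It is the main ingredient of the $(p,q)$-theorem of Alon and Kleitman [2]. In both results, as in Helly's theorem, the number $d+1$ cannot be lowered.

Brieden and Gritzmann [5, Theorem 4.1] extended Helly's theorem from common points to common subsets taken from a convexly parametrized class. Three instances concern us. Their *fat Helly theorem* deals with translates of convex Minkowski combinations of $k$ given bodies and uses subfamilies of size $d+k$. Their Example 4.3 specializes it to zonotopes with prescribed edge directions and average edge length. Their *tomographic* Example 4.4 deals with the total length of $k$ concurrent chords of prescribed directions and uses subfamilies of size $d+2k+1$. The parametrizations yield fractional and $(p,q)$-versions with the same numbers. Sarkar, Xue, and Soberón [11] developed this approach for many witness sets and measures of size, obtaining $d+k$ again for zonotopes. As far as we know, counting parameters has remained the best available bound in all three instances.

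Fractional Helly numbers can, however, be much smaller than Helly numbers. Bárány and Matoušek [4] discovered this for convex lattice sets, and Holmsen and Patáková [9] generalized their theorem. Frankl, Jung, and Tomon [8] showed that $(d+1)$-tuples suffice for volume if a loss of volume is accepted. Frankl and Jung [7] obtained lossless results for monotone properties when all facet normals of the members come from a fixed finite set.

Here we ask how far the three theorems of [5] can be improved for arbitrary convex bodies and without loss. For the tomographic theorem we find the exact numbers: the Helly number drops only to $d+2k$, whereas the fractional and $(p,q)$-versions hold with $d+2$ and fail with $d+1$. For the fat Helly theorem, no version can be improved in general. Planar zonotopes lie in between, at $k/2+O(1)$.

Section 2 defines the problems and states the results. Section 3 treats chords, and Section 4 treats Minkowski sums. Surveys of Helly-type theorems are [3] and [6], and [12] covers the convex geometry we use.

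## 2. Fractional Helly-Type Problems and Main Results

Let $\mathcal A$ be a class of subsets of $\mathbb R^d$, and let $K_1,\dots,K_m\in\mathcal K^d$, with repetitions allowed. A subset $I$ of $M=\{1,\dots,m\}$ is *good* if $K_I=\bigcap_{i\in I}K_i$ contains a member of $\mathcal A$. Each of the following numbers is the least $q$ for which the stated condition holds for all such families.

**Helly number $h(\mathcal A)$.** If all subsets of $M$ with at most $q$ elements are good, then $M$ is good.

**Fractional Helly number $f(\mathcal A)$.** If $m\ge q$ and at least $\alpha\binom mq$ of the $q$-subsets are good, where $\alpha>0$, then some good set has at least $\beta m$ elements. Here $\beta>0$ depends only on $\alpha$ and $\mathcal A$.

**Piercing threshold $g(\mathcal A)$.** If all singletons are good and every $p$-subset contains a good $q$-subset, where $p\ge q$, then $M$ is a union of at most $N$ good sets. Here $N$ depends only on $p$ and $\mathcal A$.

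A family with $m>q$ is *$q$-generic* if every $q$-subset is good and no $(q+1)$-subset is. If arbitrarily large $q$-generic families exist, then all three numbers exceed $q$.

Let $T^k=\{z\in\mathbb R^k: z\ge0,\ \sum z_j=1\}$. Let $U=\{u_1,\dots,u_k\}$ consist of pairwise nonparallel unit vectors, and put $u_{k+j}=-u_j$. For $A_1,\dots,A_k\in\mathcal K^d$ and $\tau>0$ we consider the classes of *Minkowski combinations*, *zonotopes*, and *crosses*:

$$
\begin{aligned}
\mathcal M(A_1,\dots,A_k)&=\Big\{a+\sum_{j=1}^k z_jA_j:\ a\in\mathbb R^d,\ z\in T^k\Big\},\\
\mathcal Z(U)&=\mathcal M([-u_1,u_1],\dots,[-u_k,u_k]),\\
\mathcal X(U,\tau)&=\Big\{\bigcup_{j=1}^{2k}[a,a+t_ju_j]:\ a\in\mathbb R^d,\ t\in\tau T^{2k}\Big\}.
\end{aligned}
$$

Up to scaling, $\mathcal Z(U)$ is the class of [5, Example 4.3], with $k$ directions and no lower bounds on individual edges. Lemma 3.1 below shows that containing a member of $\mathcal X(U,\tau)$ is exactly the property in [5, Example 4.4].

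In each case the parameters of the members contained in a body $K$ form a compact convex set $S_K$, possibly empty, and $I$ is good if and only if $\bigcap_{i\in I}S_{K_i}\neq\emptyset$. Helly's theorem, [10], and [2] therefore give

$$
h,\ f,\ g\ \le\ n+1, \tag{1}
$$

where $n$ is the dimension of the parameter set. It equals $d+k-1$ for the first two classes and $d+2k-1$ for crosses.

We begin with the lower bounds for crosses.

**Theorem 2.1.** *Let $d,k\ge2$. For every $U$ and $\tau>0$, the class $\mathcal X(U,\tau)$ admits the following families of polytopes:*

(i) *for each $m\ge d+2$, a $(d+1)$-generic family with $m$ members;*

(ii) *a family with $m=d+2k$ in which every proper subset of $M$ is good but $M$ is not;*

(iii) *for each $1\le q\le k$, a family in which all $q$-subsets are good but no good set has more than $2^{-\lfloor k/q\rfloor}m$ elements.*

The first two are best possible.

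**Theorem 2.2.** *Let $d,k\ge2$. For every $U$ and $\tau>0$, the class $\mathcal X(U,\tau)$ satisfies*

$$
h=d+2k,\qquad f=g=d+2 .
$$

*In the fractional statement for $(d+2)$-subsets one can take $\beta=c(\alpha,d)\,17^{-2k}$ with $c(\alpha,d)>0$.*

By Theorem 2.1(iii), the exponential decay of $\beta$ in $k$ is unavoidable.

The step from $d+1$ to $d+2$ is the price of allowing no loss. If $\tau$ may be replaced by $(1-\varepsilon)\tau$ in the conclusion, one can round $t$ down to a finite grid and apply [10] to the translates of a single cross, so $(d+1)$-subsets suffice.

For Minkowski sums the dependence on $k$ persists.

**Theorem 2.3.** *Let $d,k\ge2$. For the classes in the first column, both $f$ and $g$ obey the bounds in the other two.*

| Class | Lower bound | Upper bound |
|---|---|---|
| $\mathcal M(A_1,\dots,A_k)$, for suitable $A_j$ of constant width | $d+k$ | $d+k$ |
| $\mathcal Z(U)$, for $k\ge d$ and suitable $U$ in general position | $k-\lceil k/r\rceil+1$, where $r=2\lfloor d/2\rfloor$ | $d+k$ |
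| $\mathcal Z(U)$, for $d=2$ and every $U$ | $\lfloor k/2\rfloor+1$ | $\lceil k/2\rceil+4$ |

*The lower bounds come from arbitrarily large generic families, and hence apply to $h$ as well.*

General position means that any $d$ vectors of $U$ are linearly independent. For $d\ge3$ we do not know whether the coefficient of $k$ in the second lower bound is best possible.

## 3. Bounds for Crosses

This section proves Theorems 2.1 and 2.2. We fix $d,k\ge2$ and $U$, and write

$$
\ell_j=\mathbb Ru_j,\qquad W=[-2,2]^d,\qquad v(a;K)=\sum_{j=1}^k\operatorname{length}\big((a+\ell_j)\cap K\big).
$$

Inequalities between vectors are meant coordinatewise. Since families can be rescaled, each construction may choose its own $\tau$.

In [5] the point $a$ ranges over all of $\mathbb R^d$. The first lemma shows that points outside the body give no advantage.

**Lemma 3.1.** *A body $K$ contains a member of $\mathcal X(U,\tau)$ if and only if $v(a;K)\ge\tau$ for some $a\in\mathbb R^d$.*

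*Proof.* The equivalence is clear if $a$ is restricted to $K$. So suppose $v(a;K)\ge\tau$ with $a\notin K$, and translate so that $a=0$. After changing signs of some $u_j$, the nonempty chords are $[s_j,t_j]u_j$ with $0<s_j\le t_j$. Let $l$ minimize $\kappa=s_l/t_l$, and put $b=s_lu_l\in K$. Then

$$
b+(1-\kappa)t_ju_j=\kappa\,t_lu_l+(1-\kappa)\,t_ju_j\in K .
$$

Since $(1-\kappa)t_j\ge t_j-s_j$, we get $v(b;K)\ge\tau$. $\square$

Our constructions start from a polytope for which $v$ is constant near the origin, and they perturb two of its facets. Choose a linear map $\pi:\mathbb R^d\to\mathbb R^{d-1}$ with kernel $\ell_1$, and a linear functional $\lambda$ with $\lambda(u_1)=1$ and $\lambda(u_2)=0$. Then $(\pi,\lambda)$ is an isomorphism.

Call a function *polyhedral* if it is a minimum of finitely many affine functions. For polyhedral $F:\mathbb R^{d-1}\to\mathbb R$ and $G:\mathbb R\to\mathbb R$, and for $\delta>0$, let $K_\delta(F,G)$ be the polytope of all $x\in W$ with

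$$
\begin{aligned}
-1&\le\langle u_1,x\rangle\le1+\delta^2F(\pi x/\delta),\\
-1&\le\langle u_2,x\rangle\le1+\delta^2G(\lambda x/\delta),\\
-1&\le\langle u_j,x\rangle\le1\qquad(3\le j\le k).
\end{aligned}\tag{2}
$$

**Lemma 3.2.** *Write $K=K_\delta(F,G)$.*

(i) *If $F(y)+G(s)\le c$ for all $y$ and $s$, then $v(a;K)\le2k+\delta^2c$ for all $a\in K$.*

(ii) *Given $y$ and $s$, for all sufficiently small $\delta$ some $a\in K$ satisfies $v(a;K)=2k+\delta^2(F(y)+G(s))$.*

*Proof.* The bounds in the $j$th pair of inequalities of (2) are constant along $a+\ell_j$. For $a\in K$, this pair alone therefore cuts out a segment of length $2+\delta^2F(\pi a/\delta)$, $2+\delta^2G(\lambda a/\delta)$, or $2$, respectively. This gives (i).

For (ii), define $a$ by $\pi a=\delta y$ and $\lambda a=\delta s$. As $\delta\to0$, the point $a$ tends to $0$ and the $j$th segment tends to $[-u_j,u_j]\subset\operatorname{int}W$. The perturbations in (2) are $O(\delta)$ uniformly on $W$, and $|\langle u_l,u_j\rangle|<1$ for distinct $l,j\le k$. So for small $\delta$ we have $a\in K$, and all inequalities outside the $j$th pair hold strictly on the $j$th segment. The segments are then the chords of $K$. $\square$

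The next lemma is the core of Theorem 2.1(i). For an index set $I$, one family of functions produces a loss governed by the $d$th largest element of $I$. Another produces a gain governed by the second smallest element. These elements coincide exactly when $|I|=d+1$.

**Lemma 3.3.** *For $m\ge d+2$ there are polyhedral functions $F_i$ on $\mathbb R^{d-1}$ and $G_i$ on $\mathbb R$, $i\in M$, such that $F_I=\min_{i\in I}F_i$ and $G_I=\min_{i\in I}G_i$ have the following properties. If $|I|=d+1$, then $F_I(y)+G_I(s)\ge0$ for some $y,s$. If $|I|=d+2$, then $F_I(y)+G_I(s)\le-1$ for all $y,s$.*

*Proof.* Put

$$
R=3dm^{d-1},\qquad\theta_i=m^{d-1}R^i,\qquad\Theta=\theta_m,\qquad\rho_i=(3\Theta)^i .
$$

Let $Q_y(\xi)=\xi^{d-1}+y_{d-1}\xi^{d-2}+\dots+y_1$, and define

$$
F_i(y)=-R^i\,|Q_y(i)|,\qquad G_i(s)=\theta_i+\Theta\big(1-|s/\rho_i-1|\big).
$$

Write $I=\{i_1<i_2<\cdots\}$.

Let $|I|=d+1$. Choose $y$ so that $Q_y$ has the roots $i_3,\dots,i_{d+1}$. Then $|Q_y|\le m^{d-1}$ on $M$, so $F_I(y)\ge-\theta_{i_2}$. Choose $s=\rho_{i_1}$. Then $G_{i_1}(s)\ge\Theta$, and $G_i(s)\ge\theta_i$ for $i>i_1$. Hence $G_I(s)\ge\theta_{i_2}$, which proves the first property.

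Let $|I|=d+2$, and let $J$ consist of its $d$ largest elements. Since $Q_y$ is monic of degree $d-1$, Lagrange interpolation gives

$$
\sum_{i\in J}\frac{Q_y(i)}{\prod_{j\in J\setminus\{i\}}(i-j)}=1 .
$$

The denominators are nonzero integers, so $|Q_y(i)|\ge1/d$ for some $i\in J$. Thus, for every $y$,

$$
F_I(y)\le-R^{i_2+1}/d=-3\theta_{i_2}.
$$

If $s\ge3\rho_{i_1}$, then $G_{i_1}(s)\le\theta_{i_1}-\Theta\le0$. Otherwise

$$
G_{i_2}(s)\le\theta_{i_2}+\Theta s/\rho_{i_2}\le\theta_{i_2}+1 .
$$

In both cases $F_I(y)+G_I(s)\le1-2\theta_{i_2}\le-1$. $\square$

*Proof of Theorem 2.1.* (i) Take $\tau=2k$ and $K_i=K_\delta(F_i,G_i)$ with the functions of Lemma 3.3. Then $K_I=K_\delta(F_I,G_I)$. By Lemma 3.2(i), no $(d+2)$-subset is good. By Lemma 3.2(ii), all of the finitely many $(d+1)$-subsets are good once $\delta$ is small.

(ii) Take

$$
F(y)=\min\{y_1,\dots,y_{d-1},-y_1-\dots-y_{d-1}\},\qquad G(s)=\min\{s,-s\}.
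$$

Now (2) consists of $d+2$ perturbed and $2k-2$ unperturbed half-spaces. Let $K_1,\dots,K_{d+2k}$ be their intersections with $W$. As $F,G\le0$, Lemma 3.2(i) gives $v(a;K_M)\le2k$ for all $a\in K_M$.

For small $\delta$, deleting any one half-space raises the maximum of $v$ above $2k$. Indeed, if a linear form is deleted from $F$ or $G$, the remaining forms of that function can be made simultaneously positive, and Lemma 3.2(ii) applies. If an unperturbed half-space is deleted, consider the chords $[-u_j,u_j]$ through $0$. The deleted constraint was the only one tight at one of their endpoints, so that chord becomes longer. Take for $\tau$ the least of these $d+2k$ maxima.

(iii) Let $s=\lfloor k/q\rfloor$, and choose $0<\delta<1-\max_{j<l\le k}|\langle u_j,u_l\rangle|$. For $B\subset\{1,\dots,2k\}$ put

$$
K(B)=\{x\in W:\ \langle u_j,x\rangle\le1-\delta\ \ (j\in B),\quad\langle u_j,x\rangle\le1\ \ (j\notin B)\}.
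$$

The maximum of $v(\cdot\,;K(B))$ is $2k-\delta|B|$, attained at $0$, and $K(B)\cap K(B')=K(B\cup B')$. Take all $K(B)$ with $|B|=s$, and let $\tau=2k-\delta k$. A subfamily is good exactly when the union of its sets $B$ has at most $k$ elements. So all $q$-subsets are good, while a good set has at most $\binom ks\le2^{-s}\binom{2k}s$ elements. $\square$

We turn to the upper bounds. Let $\mu$ be a probability measure on $M$. For sets $S_i$, $i\in M$, let $P_q(S_i)$ denote the probability that $S_{i_1}\cap\dots\cap S_{i_q}\ne\emptyset$ when the indices are drawn independently from $\mu$. The following reduction is the argument of Alon and Kleitman [2].

**Proposition 3.4.** *Let $\mathcal A$ be one of the classes of Section 2. Suppose that for each $\alpha>0$ there is $\beta>0$ such that, for all families and all $\mu$, the inequality $P_q(S_{K_i})\ge\alpha$ implies the existence of a good set of measure at least $\beta$. Then $f(\mathcal A)\le q$ and $g(\mathcal A)\le q$.*

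*Proof.* If a fraction $\alpha$ of the $q$-subsets is good, the uniform measure has $P_q\ge\alpha\,q!/q^q$. Hence $f\le q$.

Now assume the hypothesis in the definition of $g$. Among $p'=(p-1)(q-1)+1$ draws, either one index occurs $q$ times or $p$ distinct indices occur. So $P_q\ge1/\binom{p'}q$ for every $\mu$, and every $\mu$ gives measure at least some fixed $\beta>0$ to a good set. By the minimax theorem, there is a probability distribution on the good sets that covers each $i$ with probability at least $\beta$.

Choosing a parameter point for each good set, we obtain a finitely supported probability measure that gives each $S_{K_i}$ mass at least $\beta$. The weak $\varepsilon$-net theorem [1] provides a set of points, of size bounded in terms of $\beta$ and $n$, that meets every convex set of mass at least $\beta$. Hence $g\le q$. $\square$

The next lemma fixes one parameter at the cost of one set per tuple. Counting complete multipartite configurations is a familiar device in this subject; see [4]. Here parts of size two suffice, because they can be combined with an antipodality argument.

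**Lemma 3.5.** *Let $S_i\subset\mathbb R^n$ be compact convex sets, possibly empty, with $P_q(S_i)\ge\alpha>0$, where $q\ge2$. For every linear functional $\varphi$ there is $c\in\mathbb R$ such that*

$$
P_{q-1}\big(S_i\cap\varphi^{-1}(c)\big)\ge\frac{\alpha^{2^q}}{2q}.
$$

*Proof.* Draw $2q$ independent indices $i(l,e)$, for $1\le l\le q$ and $e\in\{0,1\}$. For $\omega\in\{0,1\}^q$, put $S(\omega)=\bigcap_lS_{i(l,\omega_l)}$, and let $\bar\omega$ be the complementary vector. Applying the Cauchy–Schwarz inequality once for each $l$ shows that all $2^q$ sets $S(\omega)$ are nonempty with probability at least $\alpha^{2^q}$.

On this event choose points $x_\omega\in S(\omega)$. Let $\omega^s$ consist of $s$ ones followed by $q-s$ zeros. The difference $\varphi(x_{\omega^s})-\varphi(x_{\bar\omega^s})$ takes opposite values at $s=0$ and $s=q$. So for some $s\ge1$ its values at $s-1$ and $s$ have nonpositive product. The segments $[x_{\omega^{s-1}},x_{\omega^s}]$ and $[x_{\bar\omega^{s-1}},x_{\bar\omega^s}]$ then contain points with the same value of $\varphi$. By convexity, the intervals

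$$
J_s=\varphi\Big(\bigcap_{l\ne s}S_{i(l,\omega^s_l)}\Big),\qquad J'_s=\varphi\Big(\bigcap_{l\ne s}S_{i(l,\bar\omega^s_l)}\Big)
$$

meet.

Consequently, for some fixed $s$ they meet with probability at least $\alpha^{2^q}/q$. They involve disjoint sets of draws, so they are independent and identically distributed. When two compact intervals meet, one contains the left endpoint of the other. Hence, with probability at least $\alpha^{2^q}/(2q)$, the interval $J_s$ is nonempty and $\min J_s\in J'_s$. Fix a value $c$ of $\min J_s$ for which $c\in J'_s$ has at least this probability. $\square$

Applying the lemma $e$ times gives a number $\gamma(\alpha,e)>0$, independent of $n$, such that for every linear map $\Phi:\mathbb R^n\to\mathbb R^e$,

$$
P_{e+2}(S_i)\ge\alpha\quad\Longrightarrow\quad P_2\big(S_i\cap\Phi^{-1}(c)\big)\ge\gamma(\alpha,e)\ \text{ for some }c\in\mathbb R^e. \tag{3}
$$

Inside a fiber we adapt the classical argument for homothets, which looks at the neighbors of a smallest member; see [6]. General cones are included for use in Section 4.

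**Lemma 3.6.** *Let $\Omega\subset\mathbb R^N_+$ be a polyhedral cone and let $\tau>0$. For $b_i\in\Omega$ put*

$$
D_i=\{t\in\Omega:\ t\le b_i,\ \|t\|_1=\tau\}.
$$

*Then there is a point $t^*$ with $\mu\{i:t^*\in D_i\}\ge P_2(D_i)/C$, where $C$ depends only on $\Omega$. For $\Omega=\mathbb R^N_+$ one can take $C=2\cdot17^N$.*

*Proof.* For $x\in\mathbb R^N_+$ let $\Psi(x)=\max\{\|t\|_1:t\in\Omega,\ t\le x\}$. By linear programming duality, $\Psi$ is polyhedral. It is therefore $L$-Lipschitz for $\|\cdot\|_1$ with some $L=L(\Omega)\ge1$, and $L=1$ works for the orthant.

Assume $P_2(D_i)>0$. By symmetry and averaging, there is an index $o$ for which

$$
M'=\{i:\ D_i\cap D_o\ne\emptyset,\ \|b_i\|_1\ge\|b_o\|_1\}
$$

has measure at least $P_2(D_i)/2$. Put $\rho=\|b_o\|_1-\tau\ge0$. If $\rho=0$, then $D_o=\{b_o\}$ and we take $t^*=b_o$.

Let $\rho>0$ and $i\in M'$. Choose $t\in D_i\cap D_o$, and then $x_i\in[t,b_i]$ with $\|x_i\|_1=\tau+\rho$. We have $x_i\in\Omega$, $x_i\le b_i$, and

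$$
\|x_i-b_o\|_1\le\|x_i-t\|_1+\|b_o-t\|_1=2\rho .
$$

Round $x_i$ down coordinatewise to a point $b_o+\frac{\rho}{LN}w_i$ with $w_i\in\mathbb Z^N$. Then $\|w_i\|_1\le(2L+1)N$.

The positive part $x_i'$ of the rounded point satisfies $0\le x_i'\le x_i$ and $\|x_i-x_i'\|_1\le\rho/L$. Therefore $\Psi(x_i')\ge\Psi(x_i)-\rho=\tau$. So there is $t^*\in\Omega$ with $t^*\le x_i'$ and $\|t^*\|_1=\tau$, and it can be chosen to depend only on $w_i$. It lies in $D_i$.

The assertion follows by the pigeonhole principle applied to the vectors $w_i$. For $L=1$ their number is at most

$$
(3/2)^{3N}\sum_{w\in\mathbb Z^N}(2/3)^{\|w\|_1}=(135/8)^N<17^N .\qquad\square
$$

*Proof of Theorem 2.2.* The lower bounds are Theorem 2.1(i) and (ii), and $h\le d+2k$ is (1).

Suppose $P_{d+2}(S_{K_i})\ge\alpha$. By (3) with $\Phi(a,t)=a$, there is a point $a$ such that the sets $D_i=\{t:(a,t)\in S_{K_i}\}$ satisfy $P_2(D_i)\ge\gamma(\alpha,d)$. These sets have the form required in Lemma 3.6, with $\Omega=\mathbb R^{2k}_+$. Indeed, if $a\in K_i$, let the $j$th coordinate of $b_i$ be $\max\{s:a+su_j\in K_i\}$, and otherwise let $b_i=0$.

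Hence there is a good set of measure at least $\frac12\gamma(\alpha,d)\,17^{-2k}$. Proposition 3.4 gives $f,g\le d+2$, and the first step of its proof gives the stated form of $\beta$. $\square$

The same proof, with the coordinates $\max\{s:a\pm su_j\in K_i\}$, gives $f,g\le d+2$ for translates of the cross-polytopes in [5, Example 4.5].

## 4. Passing to Minkowski Sums

The arms of a cross with a fixed center are constrained independently of one another. The summands of a Minkowski sum are not, and this allows much larger generic families. We write $\sigma_A$ for the support function of $A$.

For bodies of constant width, the familiar example of hyperplanes in general position can be realized in the parameter space.

**Lemma 4.1.** *For $d,k\ge2$ there are bodies $A_1,\dots,A_k$ of constant width such that $\mathcal M(A_1,\dots,A_k)$ has arbitrarily large $(d+k-1)$-generic families.*

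*Proof.* Let $A_k$ be the unit ball. For $j<k$ and unit vectors $w=(w_1,\dots,w_d)$, let $\sigma_{A_j}(w)=1+\delta w_1^{2j+1}$. For small $\delta>0$ these smooth perturbations of the constant $1$ are support functions, and the bodies have constant width $2$.

Put $n=d+k-1$, $x=(a,z_1,\dots,z_{k-1})$, and $\psi(w)=(w,\delta w_1^3,\dots,\delta w_1^{2k-1})\in\mathbb R^n$. The body $a+\sum z_jA_j$ has support function $1+\langle x,\psi(w)\rangle$. Since $\psi$ is odd, the body lies in the slab $\{y:|\langle w,y\rangle-c|\le1\}$ if and only if $\langle x,\psi(w)\rangle=c$.

The coordinates of $\psi$ are linearly independent analytic functions on the connected unit sphere. So the preimage of each linear hyperplane is nowhere dense. We can thus choose $w^1,\dots,w^m$ successively so that any $n$ of the vectors $\psi(w^i)$ are independent.

Fix an interior point $x^0$ of the parameter set, and let $(c_i)$ be a small generic perturbation of $(\langle x^0,\psi(w^i)\rangle)$. Any $n$ of the equations $\langle x,\psi(w^i)\rangle=c_i$ have a solution near $x^0$, and no $n+1$ have a common solution. Intersect the corresponding slabs with a large ball. $\square$

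For zonotopes we replace the hyperplanes by chains of inequalities in two variables. For $z\in\mathbb R^k_+$ write $Z(z)=\sum_lz_l[-u_l,u_l]$. Given $n_1,\dots,n_k\in\mathbb R^d$, define a linear map $\eta:\mathbb R^k\to\mathbb R^k$ by

$$
\eta_j(z)=\sum_{l=1}^kz_l\,|\langle n_j,u_l\rangle| .
$$

Thus $\eta_j(z)=\sigma_{Z(z)}(n_j)$ for $z\ge0$.

**Lemma 4.2.** *Let $2\le r\le k$, and suppose that*

(a) *$\eta$ is invertible and $\sum_j\eta_j(z)=\sum_lz_l$;*

(b) *for each $l$ and any $r$ consecutive indices $j$, the numbers $\langle n_j,u_l\rangle$ are all nonnegative or all nonpositive.*

*Then $\mathcal Z(U)$ has arbitrarily large $q$-generic families for $q=k-\lceil k/r\rceil$.*

*Proof.* Let $z^0$ be the barycenter of $T^k$. For $z\in T^k$ put $y=\eta(z)-\eta(z^0)$, so that $\sum y_j=0$.

Call an inequality $\sum c_jy_j\le b$ *admissible* if $c\ge0$ is supported on at most $r$ consecutive indices. For such $c$, condition (b) gives $\sigma_{Z(z)}(\sum c_jn_j)=\sum c_j\eta_j(z)$. So an admissible inequality says precisely that $Z(z)$ lies in a certain slab symmetric about $0$. A convex set symmetric about $0$ contains a translate of $Z(z)$ if and only if it contains $Z(z)$. Intersecting such slabs with $[-1,1]^d$, we see that it suffices to find $m$ systems of admissible inequalities of which any $q$, but no $q+1$, have a common solution $z\in T^k$.

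Split $1,\dots,k$ into consecutive blocks of size $r$, the last possibly smaller. Every system contains $\sum_{j\in B}y_j\le0$ for every block $B$. Since $\sum y_j=0$, these inequalities confine $y$ to the $q$-dimensional space $Y$ on which all block sums vanish. Let $j_1<\dots<j_q$ be the indices that are not last in their blocks. Then

$$
x_s=(y_1+\dots+y_{j_s})/\delta\qquad(1\le s\le q)
$$

are coordinates on $Y$. Choose $\delta>0$ so small that every $x\in[0,1]^q$ corresponds to a point of $T^k$.

Put $\varepsilon_1=1/3$ and $\varepsilon_{i+1}=\varepsilon_i^2/3$. Add to the $i$th system the conditions

$$
x_1\le\varepsilon_i,\qquad x_{s+1}\le\varepsilon_i+x_s/\varepsilon_i\quad(1\le s<q),\qquad x_q\ge\varepsilon_i. \tag{4}
$$

On $Y$, each of these is equivalent to an admissible inequality. If it involves one block only, express it in the variables $y_j$ of that block and add a large multiple of the block sum. If $j_s$ and $j_{s+1}$ lie in different blocks, use $\delta x_s=-y_{j_s+1}$ and $\delta x_{s+1}=y_{j_s+2}$.

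Given $i_1>\dots>i_q$, set $x_s=\varepsilon_{i_s}$. The first and last conditions of (4) hold for each of these indices $i$. The middle ones hold because either $i\le i_{s+1}$ and $\varepsilon_i\ge x_{s+1}$, or $i\ge i_s$ and $x_s/\varepsilon_i\ge1$.

Given $i_1>\dots>i_{q+1}$, any common solution satisfies $x_s\le2\varepsilon_{i_s}$ for all $s\le q$. This follows by induction from (4), since $2\varepsilon_{i_s}\le\varepsilon_{i_{s+1}}^2$. Hence $x_q\le2\varepsilon_{i_q}<\varepsilon_{i_{q+1}}$, contradicting (4). $\square$

**Lemma 4.3.** *The hypotheses of Lemma 4.2 can be met*

(i) *with $r=2$ for every $U\subset\mathbb R^2$, after changing signs and renumbering;*

(ii) *with $r=2\lfloor d/2\rfloor$ for some $U\subset\mathbb R^d$ in general position, whenever $k\ge d\ge2$.*

*Proof.* (i) Arrange that $u_1,\dots,u_k$ have increasing angles in $[0,\pi)$. The polar of $\operatorname{conv}(\pm U)$ is a centrally symmetric polygon with one pair of edges perpendicular to each $u_j$. It therefore equals $\sum_j[-n_j,n_j]$, where $n_j$ is a positive multiple of $u_j$ rotated by $\pi/2$.

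Its support function at $u_l$ is $\sum_j|\langle n_j,u_l\rangle|=1$, which is the identity in (a). The sign of $\langle n_j,u_l\rangle$ is that of $l-j$, which gives (b).

The function $\sigma_{Z(z)}$ is linear on each cone spanned by cyclic neighbors in $n_1,\dots,n_k,-n_1,\dots,-n_k$. Hence, for $z\ge0$,

$$
Z(z)=\{x:\ |\langle n_j,x\rangle|\le\eta_j(z)\text{ for all }j\}. \tag{5}
$$

The edge lengths of $Z(z)$ determine $z$, so $\eta$ is invertible.

(ii) Let $V$ be the span of the $r$ functions $\cos\nu\theta$ and $\sin\nu\theta$, for $\nu=1,3,\dots,r-1$. For $1\le l\le k$, list their values at $\theta=l\pi/k$, append a coordinate $1$ if $d$ is odd, and normalize to obtain $u_l$. The normalizing factor does not depend on $l$.

A nonzero member of $V$ is a nonvanishing factor times a polynomial of degree at most $r-1$ in $e^{2\mathrm i\theta}$. So it has at most $r-1$ zeros in $(0,\pi]$. After a constant is added, it has at most $r$ zeros there, by Rolle's theorem. Thus $U$ is in general position.

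For $l\in\mathbb Z$ put

$$
s_l=\prod_{\nu=0}^{r-2}\sin\frac{(l-\nu)\pi}{k}.
$$

These are the values at $l\pi/k$ of a member of $V$. Since $V$ is translation invariant, there are vectors $n_j$ with $\langle n_j,u_l\rangle=\kappa s_{l-j}$, where $\kappa^{-1}=\sum_{l=1}^k|s_l|$. Note that

$$
s_{l+k}=-s_l,\qquad s_l\ge0\quad(0\le l\le k+r-2),\qquad s_{r-1}>0 .
$$

Any $r$ consecutive integers can be shifted by a common multiple of $k$ into $[0,k+r-2]$. This proves (b).

The matrix $(\kappa|s_{l-j}|)$ of $\eta$ is circulant with column sums $1$, so it remains to prove invertibility. The sequence $(s_l)$ is a combination of $r$ geometric sequences, and so satisfies a recurrence $\sum_{\nu=0}^ra_\nu s_{l+\nu}=0$ with $a_r=1$. Consequently $\sum_\nu a_\nu|s_{l+\nu}|$ vanishes for $0\le l\le k-2$ and equals $2s_{r-1}\ne0$ for $l=k-1$. The cyclic shifts of $(|s_l|)$ therefore span a coordinate vector, and hence all coordinate vectors. $\square$

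*Proof of Theorem 2.3.* Lemmas 4.1–4.3 give the lower bounds, and (1) gives the first two upper bounds.

Let $d=2$, with the notation of Lemma 4.3(i). The set $\Omega=\eta(\mathbb R^k_+)$ is a polyhedral cone in $\mathbb R^k_+$. For $t=\eta(z)\in\Omega$ write $Z_t=Z(z)$. Then $\mathcal Z(U)$ is parametrized by the pairs $(a,t)$ with $t\in\Omega$ and $\|t\|_1=1$. By (5), $t\le t'$ implies $Z_t\subset Z_{t'}$.

We claim that if $t,t'\in\Omega$ agree in all odd coordinates, then their coordinatewise maximum $t''$ satisfies

$$
t''\in\Omega\qquad\text{and}\qquad Z_{t''}\subset\operatorname{conv}(Z_t\cup Z_{t'}). \tag{6}
$$

The possibly degenerate polygon $\{x:|\langle n_j,x\rangle|\le t''_j\text{ for all }j\}$ is centrally symmetric with edge directions in $U$, so it has the form $Z(z)$. It contains $Z_t$ and $Z_{t'}$, so its support value at $n_j$ is $t''_j$. Thus $t''\in\Omega$. Each cyclically adjacent pair of indices includes an odd one, so on that pair $t''$ agrees with $t$ or with $t'$. On the corresponding cones, $\sigma_{Z_{t''}}$ therefore agrees with $\sigma_{Z_t}$ or with $\sigma_{Z_{t'}}$. This proves (6).

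Put $e=2+\lceil k/2\rceil$, and suppose $P_{e+2}(S_{K_i})\ge\alpha$. Use (3) to fix $a$ and the odd coordinates of $t$. Let $E_i$ be the compact set of all $t\in\Omega$ that have these odd coordinates and satisfy $a+Z_t\subset K_i$, with no condition on $\|t\|_1$. By (6), $E_i$ is closed under coordinatewise maxima. So if $E_i$ is nonempty, it has a greatest element $b_i$. Otherwise put $b_i=0$.

Form the sets $D_i$ of Lemma 3.6 with $\tau=1$. The set $D_i$ contains the chosen fiber of $S_{K_i}$, so $P_2(D_i)\ge\gamma(\alpha,e)$. Moreover, each $t\in D_i$ satisfies $a+Z_t\subset a+Z_{b_i}\subset K_i$. Lemma 3.6 thus gives a good set of measure at least $\gamma(\alpha,e)/C$, where $C$ depends only on $U$. By Proposition 3.4, $f,g\le e+2=\lceil k/2\rceil+4$. $\square$

## References

1. N. Alon, I. Bárány, Z. Füredi, and D.J. Kleitman, Point selections and weak $\varepsilon$-nets for convex hulls, *Combin. Probab. Comput.* 1 (1992), 189–200.
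2. N. Alon and D.J. Kleitman, Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem, *Adv. Math.* 96 (1992), 103–112.
3. I. Bárány and G. Kalai, Helly-type problems, *Bull. Amer. Math. Soc.* 59 (2022), 471–502.
4. I. Bárány and J. Matoušek, A fractional Helly theorem for convex lattice sets, *Adv. Math.* 174 (2003), 227–235.
5. A. Brieden and P. Gritzmann, On Helly's theorem: Algorithms and extensions, *Discrete Comput. Geom.* 17 (1997), 393–410.
6. L. Danzer, B. Grünbaum, and V. Klee, Helly's theorem and its relatives, *Proc. Sympos. Pure Math.* 7 (1963), 101–180.
7. N. Frankl and A. Jung, Helly-type theorems for monotone properties of boxes, arXiv:2503.22571.
8. N. Frankl, A. Jung, and I. Tomon, The quantitative fractional Helly theorem, arXiv:2402.12268.
9. A.F. Holmsen and Z. Patáková, The fractional Helly number for separable convexity spaces, arXiv:2412.01445.
10. M. Katchalski and A. Liu, A problem of geometry in $\mathbb R^n$, *Proc. Amer. Math. Soc.* 75 (1979), 284–288.
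11. S. Sarkar, A. Xue, and P. Soberón, Quantitative combinatorial geometry for concave functions, *J. Combin. Theory Ser. A* 182 (2021), 105465.
12. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, Cambridge University Press, Cambridge, 1993.
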